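# ON SUPER EFFICIENCY IN SET-VALUED OPTIMISATION WITH A SMALL CONVEXITY DEFECT

Claude

*Autonomous unpublished manuscript*

Super efficient solutions of constrained set-valued problems are studied in locally convex spaces, under the Slater condition and for an ordering cone with a bounded base. Near cone-subconvexlikeness is replaced by the weaker requirement that a two-point convexity defect $\delta$ be small. When $\kappa\delta$ is below an explicit threshold, where $\kappa$ is an index of B-convexity, the Kuhn-Tucker inequality is shown to hold with relative error $20\kappa\delta$. This inequality still implies super efficiency, and it yields an exact unconstrained reformulation. The case $\delta=0$ gives the theorems of Xu and Zhu. In normed spaces with a solid normal constraint cone, the order $\kappa\delta$ is proved to be optimal, and the Kuhn-Tucker theorem is stable under small defects exactly when the objective and constraint spaces are B-convex.

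## 1. Introduction

Multiplier rules in vector optimisation come from separation theorems, and so depend on some form of convexity. Super efficiency is due to Borwein and Zhuang [1], and Zheng [2] extended it to locally convex spaces. Multiplier theorems for it are known for convex [3], cone-convexlike [4] and nearly convexlike [5] problems. Xu and Zhu [6, Theorems 3.1 and 4.1] proved Kuhn-Tucker and Lagrange conditions assuming a bounded base, the Slater condition and near cone-subconvexlikeness in the sense of [7]; see also Xia and Qiu [8]. The last assumption says that the sum of any two elements of a certain image cone $K$ belongs to $\operatorname{cl}K$.

Outside this class, the exact criteria for scalar multipliers in [9, 10] involve convex combinations of arbitrarily many points. Nonlinear separating functions [11] and process multipliers [12] need no convexity, but those results do not bound the nonlinearity by the amount by which convexity fails.

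We give such a bound from a condition on pairs of points. Suppose that $u+v$ lies within $\delta(\|u\|+\|v\|)$ of $K$ for all $u,v\in K$. Keeping the other assumptions of [6], we show that if $\kappa\delta$ is small compared with the margins in the super efficiency and Slater conditions, then there are nondegenerate multipliers with
$$s^*(y-y_0)+k^*(z)\geqslant-20\kappa\delta\,\|(y-y_0,z)\|,\qquad x\in X,\ y\in F(x),\ z\in G(x).$$
Here $\kappa$ depends only on the seminorm used. Some error term is unavoidable when $\delta>0$. In normed spaces with a solid normal constraint cone, we show that this one has the right order. For example, for scalar programs with $n$ inequality constraints in the maximum norm, the worst error for small $\delta$ has order $\delta\log\log n$.

Section 2 contains the definitions and auxiliary results. Kuhn-Tucker conditions are proved in Section 3 and Lagrange conditions in Section 4. Section 5 gives the lower bound and the characterisation by B-convexity.

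Our tools come from Banach space theory. Bruck [13] connected B-convexity with the approximation of convex hulls. The closest result we know is that of Dilworth, Howard and Roberts [14]: in a B-convex space, a $\delta$-convex set of diameter one is within $O(\delta\log(1/\delta))$ of its convex hull, and the logarithm is necessary in infinite dimensions. For cones we confine the logarithm to a term which super efficiency absorbs. The dyadic summation follows Kalton's treatment of quasi-linear maps [15], and our examples use Ribe's function [16]. Relations between these subjects are discussed in [17].

## 2. Basic concepts and related results

All spaces are real. Let $X$ be a linear topological space, and let $Y,Z$ be Hausdorff locally convex spaces ordered by closed convex pointed cones $C,D$, with dual cones $C^*,D^*$. Put $\operatorname{cone}M=\{\lambda y:\lambda\geqslant0,\ y\in M\}$. **We always assume that $C$ has a bounded base $B$**, that is, $B$ is bounded and convex, $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. The space $Y^*$ carries the strong topology, so $\inf s^*(B)>0$ implies $s^*\in\operatorname{int}C^*$. The set of continuous linear maps $T:Z\to Y$ with $T(D)\subset C$ is written $L^+(Z,Y)$.

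Given $F:X\to2^Y$ and $G:X\to2^Z$ with nonempty values, we study
$$\text{(P)}\qquad \min F(x)\quad\text{subject to}\quad x\in A=\{x\in X:G(x)\cap(-D)\neq\emptyset\}.$$

**Definition 2.1.** (See [2].) A point $y_0\in M\subset Y$ is *super efficient*, written $y_0\in SE(M,C)$, if each neighbourhood $V$ of $0$ contains $\operatorname{cl}(\operatorname{cone}(M-y_0))\cap(U-C)$ for some neighbourhood $U$ of $0$. The pair $(x_0,y_0)$ is a *super efficient element* of (P) if $x_0\in A$ and $y_0\in F(x_0)\cap SE(F(A),C)$.

The first lemma is a form of the known equivalence with Henig efficiency [2].

**Lemma 2.1.** *For $y_0\in M\subset Y$ the following are equivalent:*

(i) $y_0\in SE(M,C)$;

(ii) *there are a continuous seminorm $p$ and $r>0$ such that $p(y+b)\geqslant r$ for all $y\in\operatorname{cone}(M+C-y_0)$ and $b\in B$;*

(iii) *statement* (ii) *holds with $\operatorname{cone}(M-y_0)$ in place of $\operatorname{cone}(M+C-y_0)$.*

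**Proof:** Assume (i). Take a continuous seminorm $p_0$ with $p_0\geqslant2$ on $B$. There is a continuous seminorm $p\geqslant p_0$ such that Definition 2.1 holds with $V=\{p_0<1\}$ and $U=\{p<1\}$. Let $y=y'+\lambda b'$, where $y'\in\operatorname{cone}(M-y_0)$, $\lambda\geqslant0$ and $b'\in B$. If $p(y+b)<1$ for some $b\in B$, then $y'\in U-C$. Hence $p_0(y')<1$ and $p_0(\lambda b'+b)<2$. This contradicts $\lambda b'+b\in(1+\lambda)B$, so (ii) holds with $r=1$. Clearly (ii) implies (iii).

Assume (iii). Given a continuous seminorm $p_1$, put $\beta_1=\sup p_1(B)$ and $U=\{p_1+\beta_1p/r<1\}$. Let $y=u-\lambda b\in\operatorname{cone}(M-y_0)$ with $u\in U$, $\lambda\geqslant0$ and $b\in B$. Then $p(u)\geqslant\lambda r$, so $p_1(y)\leqslant p_1(u)+\lambda\beta_1<1$. As $U-C$ is open, $p_1\leqslant1$ on $\operatorname{cl}(\operatorname{cone}(M-y_0))\cap(U-C)$. ∎

**Lemma 2.2.** *Let $y_0\in M\subset Y$, $s^*\in Y^*$ and $\eta\geqslant0$, and let $p$ be a continuous seminorm with $\eta\sup p(B)<\inf s^*(B)$. If $s^*(y-y_0)\geqslant-\eta p(y-y_0)$ for all $y\in M$, then $y_0\in SE(M,C)$.*

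**Proof:** Put $p'=|s^*|+\eta p$. For $y\in\operatorname{cone}(M-y_0)$ and $b\in B$,
$$p'(y+b)\geqslant s^*(y)+\eta p(y)+s^*(b)-\eta p(b)\geqslant\inf s^*(B)-\eta\sup p(B)>0.$$
Now apply Lemma 2.1. ∎

Fix $x_0\in A$ and $y_0\in F(x_0)$, and put
$$\varphi(x)=(F(x)-y_0)\times G(x),\qquad P=C\times D,\qquad K=\operatorname{cone}(\varphi(X)+P).$$
Since $0\in\varphi(x_0)+P$, we have $P\subset K$. For continuous seminorms $p$ on $Y$ and $q$ on $Z$, write
$$\|(y,z)\|=\max\{p(y),q(z)\},\qquad f(w)=\inf_{u\in K}\|w-u\|,\qquad\beta=\sup p(B).$$
The function $f$ is positively homogeneous and $1$-Lipschitz, and $f(w)\leqslant\|w\|$.

**Definition 2.2.** The *convexity defect* of (P) at $(x_0,y_0)$, relative to $p,q$, is the least $\delta\geqslant0$ such that
$$f(u+v)\leqslant\delta(\|u\|+\|v\|),\qquad\forall u,v\in K.\tag{1}$$

**Remark 2.1.** Every problem has $\delta\leqslant1/2$. The map $\varphi$ is nearly $C\times D$-subconvexlike [7] when $\operatorname{cl}K$ is convex. This holds if and only if $\delta=0$ for all choices of $p,q$.

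In what follows, $\xi_1,\xi_2,\dots$ are independent signs, each equal to $\pm1$ with probability $1/2$.

**Definition 2.3.** For a seminormed space $E$, let $\tau_n\in[0,1]$ be the least constant such that
$$\mathbb E\Big\|\sum_{i=1}^n\xi_iu_i\Big\|^2\leqslant\tau_n^2\,n\sum_{i=1}^n\|u_i\|^2,\qquad\forall u_1,\dots,u_n\in E.$$
Let $\kappa(E)$ be the least integer $j\geqslant1$ with $\tau_{2^j}\leqslant1/2$, or $\infty$ if there is none. We write
$$\kappa=\kappa(Y\times Z,\|\cdot\|),\qquad\omega=\kappa\delta,$$
with the convention that $\omega=0$ whenever $\delta=0$.

The next lemma is standard.

**Lemma 2.3.** *If $\kappa(E)<\infty$, then $\tau_{2^j}\leqslant2^{-\lfloor j/\kappa(E)\rfloor}$, and so $\sum_{j\geqslant0}\tau_{2^j}\leqslant2\kappa(E)$. If $W_1,\dots,W_n$ are independent copies of a finitely valued random vector $W$ with $\|W\|\leqslant s$, then*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nW_i-\mathbb EW\Big\|\leqslant2\tau_ns.$$

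**Proof:** For independent signs, the sums $\sum_{i,l}\xi_{il}u_{il}$ and $\sum_i\xi_i\sum_l\xi_{il}u_{il}$ have the same distribution. Applying Definition 2.3 to the outer and then the inner sums gives $\tau_{mn}\leqslant\tau_m\tau_n$, which proves the first assertion. For further independent copies $W_i'$, Jensen's inequality and symmetry give
$$\mathbb E\Big\|\sum(W_i-\mathbb EW)\Big\|\leqslant\mathbb E\Big\|\sum\xi_i(W_i-W_i')\Big\|\leqslant2\,\mathbb E\Big\|\sum\xi_iW_i\Big\|\leqslant2\tau_nns.\qquad∎$$

**Remark 2.2.** A normed space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. By Pisier's theorem [18, Chapter 13] this is equivalent to $\tau_n\to0$, and hence to $\kappa(E)<\infty$. Since $\tau_n(Y\times Z)^2\leqslant\tau_n(Y)^2+\tau_n(Z)^2$,
$$\max\{\kappa(Y),\kappa(Z)\}\leqslant\kappa\leqslant2\max\{\kappa(Y),\kappa(Z)\}.$$
A space with type 2 constant $t$ has $\tau_n\leqslant t/\sqrt n$. This constant is $1$ for Hilbert spaces, at most $\sqrt m$ in dimension $m$, and $O(\sqrt{\log m})$ for $\ell_\infty^m$. Also $\tau_n(\ell_1^m)=1$ for $n\leqslant m$, and $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$. Therefore Hilbert spaces have index at most $2$, while
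$$\kappa(\ell_1^m)=\log_2m+O(1),\qquad\kappa(\ell_\infty^m)=\log_2\log_2m+O(1).$$

**Definition 2.4.** The data $(p,q,r,\sigma)$, where $r>0$ and $\sigma\geqslant1$, are *admissible* if
$$p(y+b)\geqslant r,\qquad\forall y\in\operatorname{cone}(F(A)+C-y_0),\ b\in B,\tag{2}$$
and there is $\bar v=(\bar y,\bar z)\in K$ such that
$$\|\bar v\|\leqslant\sigma,\qquad\bar z+z\in-D\ \text{ whenever }q(z)\leqslant1.\tag{3}$$
We then put $\rho=r/(8\sigma)$. Taking $y=0$ in (2) shows that $r\leqslant\beta$.

Thus $r$ measures super efficiency and $\sigma$ measures the Slater condition. We also need two published results.

**Lemma 2.4.** (Mazur and Orlicz [19].) *If $g$ is a real sublinear function on a vector space and $S$ is a nonempty convex subset, then there is a linear function $l\leqslant g$ with $\inf l(S)=\inf g(S)$.*

A set $\mathcal A\subset\mathbb R^n$ is said to *$\zeta$-shatter* $I\subset\{1,\dots,n\}$ if there are levels $h_i$, $i\in I$, such that for each $I'\subset I$ some $a\in\mathcal A$ has $a_i\geqslant h_i+\zeta$ on $I'$ and $a_i\leqslant h_i$ on $I\setminus I'$.

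**Lemma 2.5.** (Mendelson and Vershynin [20, Theorem 1].) *There are absolute constants $c'>0$ and $c''\in(0,1]$ with the following property. Let $\emptyset\neq\mathcal A\subset[-1,1]^n$ and $0<t<1$, and let $v$ be the largest size of a set which $\mathcal A$ $c''t$-shatters. Then $\mathcal A$ contains a $t$-net with at most $(2/t)^{c'v}$ elements for the norm $(n^{-1}\sum a_i^2)^{1/2}$.*

## 3. Kuhn-Tucker optimality conditions

We first pass from two summands to arbitrarily many. Put $\theta=2\omega(6+|\log_2\omega|)$, with $\theta=0$ if $\omega=0$.

**Lemma 3.1.** *Let $\omega<1$. If $u_1,\dots,u_n\in K$, $\pi\in P$ and $w=\pi+\sum u_i$, then*
$$f(w)\leqslant20\omega\sum_{i=1}^n\|u_i\|+\theta\|w\|.\tag{4}$$

**Proof:** Given $u,v\in Y\times Z$ and $\alpha>0$, choose $u',v'\in K$ with $\|u-u'\|<f(u)+\alpha$ and $\|v-v'\|<f(v)+\alpha$. Then $\|u'\|\leqslant2\|u\|+\alpha$ and $\|v'\|\leqslant2\|v\|+\alpha$. Applying (1) to $u',v'$ and letting $\alpha\to0$, we obtain
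$$f(u+v)\leqslant f(u)+f(v)+2\delta(\|u\|+\|v\|).\tag{5}$$
If $\omega=0$, then $f$ is subadditive and $f(w)=0$. So let $0<\omega<1$, and put $l=\lceil\log_2(1/\omega)\rceil$. We claim that $u=\sum u_i$ satisfies
$$f(u)\leqslant10\omega\sum\|u_i\|+2l\omega\|u\|.\tag{6}$$

For $\alpha>0$, set $s=\sum(\|u_i\|+\alpha)$ and $\lambda_i=(\|u_i\|+\alpha)/s$. Choose an index $i$ with probability $\lambda_i$, and put $W=u_i/\lambda_i$. Then $W\in K$, $\|W\|\leqslant s$ and $\mathbb EW=u$. Let $S_j$ be the average of $2^j$ independent copies of $W$. By Lemma 2.3, $\mathbb E\|S_j-u\|\leqslant2\tau_{2^j}s$. Since $S_{j+1}$ is the average of two copies of $S_j$, inequality (5) gives
$$\mathbb Ef(S_{j+1})\leqslant\mathbb Ef(S_j)+2\delta\,\mathbb E\|S_j\|\leqslant\mathbb Ef(S_j)+2\delta\|u\|+4\delta\tau_{2^j}s.$$
We have $f(S_0)=0$. Summing over $0\leqslant j<l\kappa$ therefore yields
$$\mathbb Ef(S_{l\kappa})\leqslant2l\omega\|u\|+8\omega s.$$
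Moreover $\mathbb E\|S_{l\kappa}-u\|\leqslant2^{1-l}s\leqslant2\omega s$. As $f$ is $1$-Lipschitz, (6) follows on letting $\alpha\to0$.

Now apply (6) to the elements $\pi,u_1,\dots,u_n$ of $K$. Since $\|\pi\|\leqslant\|w\|+\sum\|u_i\|$ and $(10+2l)\omega\leqslant\theta$, we obtain (4). ∎

**Lemma 3.2.** *If $(p,q,r,\sigma)$ are admissible and $\delta\beta\leqslant\rho$, then*
$$f((-b,0))\geqslant2\rho,\qquad\forall b\in B.\tag{7}$$

**Proof:** Suppose that $\|u+(b,0)\|<2\rho$ for some $u\in K$ and $b\in B$. Then $\|u\|\leqslant5\beta/4$. Also $\|4\rho\bar v\|\leqslant r/2\leqslant\beta/2$. By (1), $f(u+4\rho\bar v)\leqslant2\delta\beta\leqslant2\rho$. Hence some $(y,z)\in K$ satisfies
$$\|(y+b,z)-4\rho\bar v\|<4\rho.$$
From (3) we get $z\in-D$ and $p(y+b)<4\rho(1+\sigma)\leqslant r$.

Write $(y,z)=\lambda(y'-y_0+c,z'+d)$ with $\lambda\geqslant0$, $y'\in F(x)$, $z'\in G(x)$ and $(c,d)\in P$. If $\lambda>0$, then $z'\in-D$ and so $x\in A$. If $\lambda=0$, then $y=0$. In both cases $y\in\operatorname{cone}(F(A)+C-y_0)$, which contradicts (2). ∎

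**Theorem 3.1.** *Let $C$ have a bounded base $B$, let $(x_0,y_0)$ be a super efficient element of* (P), *and let $G(\bar x)\cap(-\operatorname{int}D)\neq\emptyset$ for some $\bar x\in X$. Then admissible data exist, and in normed spaces $p,q$ may be taken to be the norms. Suppose that, for some admissible data, $\delta=0$ or*
$$\omega(6+|\log_2\omega|)\leqslant\frac{\rho}{4\beta}.\tag{8}$$
*Then there exist $s^*\in\operatorname{int}C^*$ and $k^*\in D^*$ such that*
$$|s^*|\leqslant p,\qquad|k^*|\leqslant q,\qquad\inf s^*(B)\geqslant\rho\geqslant40\omega\beta,\tag{9}$$
$$s^*(y-y_0)+k^*(z)\geqslant-20\omega\|(y-y_0,z)\|,\quad\forall x\in X,\ y\in F(x),\ z\in G(x)+D,\tag{10}$$
*and*
$$-20\omega\,q(z)\leqslant k^*(z)\leqslant0,\qquad\forall z\in G(x_0)\cap(-D).\tag{11}$$

**Proof:** Firstly, we find admissible data. Lemma 2.1 provides $p$ and $r$. Choose $\bar v=(\bar y,\bar z)\in\varphi(\bar x)$ with $\bar z\in-\operatorname{int}D$. Then (3) holds for some continuous seminorm $q$ and $\sigma=\max\{1,\|\bar v\|\}$. In normed spaces $p,q$ are dominated by multiples of the norms, so the norms can be used after rescaling $r$ and $\bar v$ and adjusting $\sigma$.

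Secondly, fix admissible data as in the statement. Since $2\rho\leqslant\beta$, we have $\omega\leqslant1/48$. Thus either $\omega=0$ or $|\log_2\omega|\geqslant4$, and in both cases
$$40\omega\beta\leqslant\rho,\qquad\theta\beta\leqslant\rho/2,\qquad\theta\leqslant1/4.\tag{12}$$
As $\delta\leqslant\omega$, Lemma 3.2 gives (7).

Thirdly, we construct the multipliers. For $w\in Y\times Z$ define
$$g(w)=\inf\Big\{\|v\|+20\omega\sum_{i=1}^n\|u_i\|:\ w=v+\pi+\sum_{i=1}^nu_i,\ n\geqslant1,\ \pi\in P,\ u_i\in K\Big\}.$$
Such representations can be added and multiplied by positive scalars, so $g$ is sublinear. Furthermore,
$$0\leqslant g\leqslant\|\cdot\|,\qquad g=0\text{ on }P,\qquad g\leqslant20\omega\|\cdot\|\text{ on }K.\tag{13}$$
For each representation of $w$, Lemma 3.1 gives
$$f(w)\leqslant\|v\|+f(w-v)\leqslant(1+\theta)\Big(\|v\|+20\omega\sum\|u_i\|\Big)+\theta\|w\|.$$
Therefore $f(w)\leqslant(1+\theta)g(w)+\theta\|w\|$. By (7) and (12),
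$$g((-b,0))\geqslant\frac{2\rho-\rho/2}{5/4}\geqslant\rho,\qquad\forall b\in B.$$
By Lemma 2.4 there is a linear function $l\leqslant g$ with $l\geqslant\rho$ on $(-B)\times\{0\}$. Write $-l(y,z)=s^*(y)+k^*(z)$.

Finally, we check the conclusions. The first relation in (13) gives $|s^*|\leqslant p$ and $|k^*|\leqslant q$, so both functionals are continuous. Since $s^*\geqslant\rho$ on $B$, we have $s^*\in\operatorname{int}C^*$, and (9) follows from (12). The second relation in (13) gives $k^*\in D^*$, and the third gives (10). Taking $x=x_0$ and $y=y_0$ in (10), and using $k^*\in D^*$, we obtain (11). ∎

**Remark 3.1.** Admissibility was used only to obtain (7) and the inequality $2\rho\leqslant\beta$, which follows from (7). Thus the conclusion also holds when $\operatorname{int}D=\emptyset$, provided that (7) holds for some $\rho>0$ and either $\delta=0$ or (8) holds.

The error term does not destroy sufficiency.

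**Theorem 3.2.** *Let $C$ have a bounded base $B$, and let $x_0\in A$ and $y_0\in F(x_0)$. Suppose that $s^*\in Y^*$, $k^*\in D^*$ and $\eta\geqslant0$ satisfy $\eta\beta<\inf s^*(B)$, and that* (10) *holds with $\eta$ in place of $20\omega$. Then $(x_0,y_0)$ is a super efficient element of* (P). *In particular,* (9) *and* (10) *imply super efficiency.*

**Proof:** If $x\in A$, then $0\in G(x)+D$. Taking $z=0$ gives $s^*(y-y_0)\geqslant-\eta p(y-y_0)$ for all $y\in F(A)$, and Lemma 2.2 applies. ∎

**Corollary 3.1.** *In Theorem 3.1, suppose that $\delta=0$ for one choice of admissible data. Then, with no restriction on $\kappa$,*
$$\inf_{x\in X}\big(s^*(F(x))+k^*(G(x))\big)=s^*(y_0),\qquad\inf k^*(G(x_0))=0.$$

**Proof:** Here $\omega=0$, so (10) gives both lower bounds. By (11) they are attained at $x_0$, $y_0$ and any $z\in G(x_0)\cap(-D)$. ∎

By Remark 2.1, this corollary contains [6, Theorem 3.1].

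**Example 3.1.** Let $X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $B=\{1\}$ and $x_0=y_0=0$. Take $F(x)=-x-\varepsilon|x|$ and $G(x)=x$, where $0<\varepsilon<1$. Then $K=\{(y,z):y\geqslant-z-\varepsilon|z|\}$. Hence $\delta\leqslant\varepsilon$, and $r=\sigma=1$ are admissible. Theorem 3.1 applies for small $\varepsilon$. An exact Kuhn-Tucker pair would satisfy $(1+\varepsilon)s^*\leqslant k^*\leqslant(1-\varepsilon)s^*$ with $s^*>0$, so none exists.

## 4. Lagrange optimality conditions

The error in (10) can be absorbed by a term of the kind used in sharp Lagrangians [21, Chapter 11]. The resulting reformulation is exact, and the coefficient of its nonlinear term is $O(\kappa\delta)$. Fix $b_0\in B$. For $T\in L^+(Z,Y)$ and $\mu\geqslant0$, consider the unconstrained problem
$$\text{(P}_{T,\mu})\qquad\min_{x\in X}\Psi(x)=F(x)+\{Tz+\mu q(z)b_0:z\in G(x)+D\}.$$

**Theorem 4.1.** *Under all the assumptions of Theorem 3.1, there are $T\in L^+(Z,Y)$ of rank at most one and a number*
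$$0\leqslant\mu\leqslant80\beta\rho^{-2}\omega$$
*such that $(x_0,y_0)$ is a super efficient element of* $(\mathrm P_{T,\mu})$. *Moreover $Tz\in[-\mu q(z),0]\,b_0$ for every $z\in G(x_0)\cap(-D)$.*

**Proof:** Take $s^*,k^*$ from Theorem 3.1, and put
$$\eta=20\omega,\qquad c=b_0/s^*(b_0),\qquad a=p(c),\qquad\nu=4\eta a.$$
By (9), $1\leqslant a\leqslant\beta/\rho$ and $\eta a\leqslant1/2$. Define $Tz=k^*(z)c$ and $\mu=\nu/s^*(b_0)$. Then $T\in L^+(Z,Y)$ and $\mu$ satisfies the stated bound. The last assertion follows from (11), since $\eta\leqslant\nu$.

Each $v\in\Psi(X)-y_0$ has the form $v=y-y_0+(k^*(z)+\nu q(z))c$, with $y\in F(x)$ and $z\in G(x)+D$ for some $x$. Thus $p(y-y_0)\leqslant p(v)+(1+\nu)a\,q(z)$, and (10) gives
$$s^*(v)\geqslant-\eta p(y-y_0)+(\nu-\eta)q(z)\geqslant-\eta p(v)+\big(\nu-\eta-\eta a(1+\nu)\big)q(z).$$
The last coefficient is at least $\nu/2-\eta(1+a)\geqslant0$. Hence $s^*(v)\geqslant-\eta p(v)$. Also $y_0\in\Psi(x_0)$, because $0\in G(x_0)+D$. Lemma 2.2 and (9) show that $y_0\in SE(\Psi(X),C)$. ∎

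**Theorem 4.2.** *Let $x_0\in A$ and $y_0\in F(x_0)$. If $(x_0,y_0)$ is a super efficient element of* $(\mathrm P_{T,\mu})$ *for some $T$ and $\mu$, then it is a super efficient element of* (P).

**Proof:** For $x\in A$ we have $0\in G(x)+D$, so $F(x)\subset\Psi(x)$. A super efficient point of $\Psi(X)$ is super efficient in every subset which contains it. ∎

**Remark 4.1.** If $\delta=0$, then Theorem 4.1 gives $\mu=0$ and $T(G(x_0)\cap(-D))=\{0\}$. Hence $y_0\in F(x_0)+T(G(x_0))$, and $F(x)+T(G(x))\subset\Psi(x)$ for all $x$. So $(x_0,y_0)$ is super efficient for $F+TG$, which is [6, Theorem 4.1].

## 5. Sharpness of the Kuhn-Tucker conditions

In this section $Y,Z$ are nonzero normed spaces, $p,q$ are their norms, and $D$ is normal with nonempty interior. Choose $\Lambda\geqslant1$ such that
$$\Lambda^{-1}\leqslant\|b\|\leqslant\Lambda\quad(b\in B),\qquad\|d\|\leqslant\Lambda\|d+d'\|\quad(d,d'\in D).\tag{14}$$
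Fix $b_0\in B$ and a unit vector $d_0\in\operatorname{int}D$. Take $t_0\in(0,1]$ such that $D$ contains the closed ball of radius $t_0$ about $d_0$, and put $\sigma_0=\Lambda/t_0$.

**Definition 5.1.** The *residual* $R$ of (P) at $(x_0,y_0)$ is the infimum of the numbers $\eta\geqslant0$ for which there are $s^*\in Y^*$ and $k^*\in D^*$ with $\inf s^*(B)\geqslant1$ and
$$s^*(y)+k^*(z)\geqslant-\eta\|(y,z)\|,\qquad\forall(y,z)\in\varphi(X).$$

Under its assumptions, Theorem 3.1 gives $R\leqslant20\omega/\rho$.

**Theorem 5.1.** *In the above setting there are $r_0,c_0>0$, depending only on $\Lambda$, with the following property. For every integer $j$ with $1\leqslant j\leqslant\kappa$ and every $\varepsilon\in(0,1/j]$, there is a problem* (P), *with $X$ finite-dimensional and $F,G$ continuous and single-valued, such that $(0,0)$ is a super efficient element, the Slater condition holds, $(p,q,r_0,\sigma_0)$ are admissible, and*
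$$\delta\leqslant\varepsilon,\qquad R\geqslant c_0j\varepsilon.$$

**Proof:** Put $\bar u=(b_0,-d_0)$, $Q=P+\mathbb R_+\bar u$ and $N=3\Lambda^2$.

Firstly, we show that
$$\|a\|\leqslant N\|a+a'\|,\qquad\forall a,a'\in Q.\tag{15}$$
Write $a=(\nu b,d-\lambda d_0)$ with $\nu\geqslant\lambda\geqslant0$, $b\in B$ and $d\in D$. Write $a'$ in the same way, and let $s=\|a+a'\|$. Convexity of $B$ and (14) give $\nu+\nu'\leqslant\Lambda s$. Hence $\|\nu b\|\leqslant\Lambda^2s$ and $\|d+d'\|\leqslant(1+\Lambda)s$. It follows that $\|d-\lambda d_0\|\leqslant(\Lambda^2+2\Lambda)s$, which proves (15).

Let $S$ be the set of functionals of norm at most one which are nonnegative on $Q$. By the separation theorem,
$$h(u):=\inf_{a\in Q}\|u+a\|=\sup_{l\in S}l(u).$$
For $a,a'\in Q$, (15) gives $\|u\|\leqslant\|u+a\|+N(\|u+a\|+\|a'-u\|)$. Thus
$$\|u\|\leqslant(N+1)\big(h(u)+h(-u)\big).\tag{16}$$

Secondly, write $H_m=\{w\in\mathbb R^m:\sum w_i=0\}$ and $|w|=\sum|w_i|$. We find constants $\gamma\in(0,1]$ and $j_0\geqslant2$ depending only on $\Lambda$, an integer $m\geqslant2$, and vectors $e_1,\dots,e_m$ in the unit ball of $Y\times Z$, such that
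$$2^{j/j_0}\leqslant m\leqslant2^j,\qquad h\Big(\sum w_ie_i\Big)\geqslant\gamma|w|\quad\forall w\in H_m.\tag{17}$$

Suppose that $j\geqslant2$, and let $n=2^{j-1}$. Since $j-1<\kappa$, we have $\tau_n>1/2$. So there are $u_1,\dots,u_n$ with $\sum\|u_i\|^2=n$ and $\mathbb E\|\sum\xi_iu_i\|^2>n^2/4$. As $\|\sum\xi_iu_i\|\leqslant n$, it follows that $\mathbb E\|\sum\xi_iu_i\|>n/4$. The norms $\|u_i\|$ which exceed $8$ have sum at most $n/8$. Put $v_i=0$ for those indices and $v_i=u_i/8$ for the others. Then $\|v_i\|\leqslant1$ and $\mathbb E\|\sum\xi_iv_i\|\geqslant n/64$.

Let $\mathcal A=\{(l(v_i))_{i\leqslant n}:l\in S\}\subset[-1,1]^n$ and $t=1/(256(N+1))$. By (16) and symmetry,
$$\mathbb E\sup_{a\in\mathcal A}\sum\xi_ia_i=\mathbb E\,h\Big(\sum\xi_iv_i\Big)\geqslant2tn.$$
Let $\mathcal A_0$ be the net given by Lemma 2.5. The Cauchy-Schwarz inequality and the usual subgaussian bound for a finite maximum yield
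$$tn\leqslant\mathbb E\max_{a\in\mathcal A_0}\sum\xi_ia_i\leqslant\sqrt{2n\ln\#\mathcal A_0}.$$
Hence, with $\zeta=c''t$, the set $\mathcal A$ $\zeta$-shatters a set of size at least $t^2n/(2c'\ln(2/t))$. The corresponding levels lie in $[-1,1]$. So some interval $[s,s+\zeta/2]$ contains the levels of $m\geqslant c_1n$ of these indices, where $c_1>0$ depends only on $\Lambda$. Denote the corresponding vectors $v_i$ by $e_1,\dots,e_m$.

Given $w\in H_m$, there is $l\in S$ with $l(e_i)\geqslant s+\zeta$ when $w_i>0$, and $l(e_i)\leqslant s+\zeta/2$ otherwise. The positive and negative parts of $w$ both have sum $|w|/2$. Therefore $h(\sum w_ie_i)\geqslant\zeta|w|/4$. Choose $j_0\geqslant2$ so that $c_12^{i-1}\geqslant2^{i/2}$ for all $i\geqslant j_0$. Then (17) holds when $j\geqslant j_0$, provided $\gamma\leqslant\zeta/4$.

If $j<j_0$, take instead $m=2$, $e_1=(b_0/(2\Lambda),0)$ and $e_2=(0,d_0)$. Let $a=(c+\lambda b_0,d-\lambda d_0)\in Q$, with $(c,d)\in P$ and $\lambda\geqslant0$. The first component of $e_1-e_2+a$ has norm at least $1/(2\Lambda^2)$. Also $\|e_2-e_1+a\|\geqslant1/(4\Lambda)$, as the first component shows if $\lambda\geqslant3/4$ and the second shows if $\lambda\leqslant3/4$. So (17) holds in all cases with $\gamma=\min\{\zeta/4,1/(8\Lambda^2)\}$.

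Thirdly, we define the problem. Let $\chi(s)=s\ln|s|$, with $\chi(0)=0$, and consider the following variant of Ribe's function:
$$\Omega(w)=|w|+\sum_{i=1}^m\chi(w_i),\qquad w\in H_m.$$
It is continuous, and it is positively homogeneous because $\sum w_i=0$. When $|w|=2$, the sum $\sum\chi(w_i)$ is the difference of the entropies of two probability vectors, so its modulus is at most $\ln m\leqslant j$.

For $s,s'\geqslant0$, the bound $\ln2$ on binary entropy gives $|\chi(s+s')-\chi(s)-\chi(s')|\leqslant(|s|+|s'|)\ln2$. This extends to all real $s,s'$, because $\chi$ is odd and two of the numbers $s,s',-s-s'$ have the same sign. Consequently
$$|\Omega(w)|\leqslant2j|w|,\qquad|\Omega(w+w')-\Omega(w)-\Omega(w')|\leqslant2(|w|+|w'|).\tag{18}$$

Put $\alpha=\gamma\varepsilon/(4\Lambda)$ and
$$\Phi(w)=\sum w_ie_i-\alpha\Omega(w)(b_0,0).$$
Since $j\varepsilon\leqslant1$, the last term has norm at most $\gamma|w|/2$. By (17),
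$$\|\Phi(w)\|\leqslant2|w|,\qquad\|\Phi(w)+a\|\geqslant\gamma|w|/2\quad\forall a\in Q.\tag{19}$$
Take $X=H_m\times\mathbb R$, $(F,G)(w,\lambda)=\Phi(w)+|\lambda|\bar u$, $x_0=0$ and $y_0=0$. Then $K=\Phi(H_m)+Q$. The point $(0,1)$ is a Slater point, and (3) holds with $\bar v=\bar u/t_0$ and $\sigma=\sigma_0$.

Fourthly, we estimate $\delta$ and verify (2). Let $u=\Phi(w)+a$ and $u'=\Phi(w')+a'$, with $a,a'\in Q$. Comparing $u+u'$ with $\Phi(w+w')+a+a'\in K$, and using (18) and (19), we get
$$f(u+u')\leqslant2\alpha\Lambda(|w|+|w'|)\leqslant\varepsilon(\|u\|+\|u'\|).$$
Thus $\delta\leqslant\varepsilon$.

Now let $b\in B$ and $s=\|u+(b,0)\|$. As $a+(b,0)\in Q$, (19) gives $|w|\leqslant2s/\gamma$, and then $\|a+(b,0)\|\leqslant5s/\gamma$. By (15), $\Lambda^{-1}\leqslant\|b\|\leqslant5Ns/\gamma$. So $s\geqslant r_0:=\gamma/(5N\Lambda)$. Every $y\in\operatorname{cone}(F(A)+C)$ satisfies $(y,0)\in K$, so (2) holds with $r=r_0$. By Lemma 2.1, $(0,0)$ is a super efficient element.

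Finally, we estimate $R$. Let $w^i\in H_m$ have $i$th coordinate $1$ and all other coordinates $-1/(m-1)$. Then
$$\sum_iw^i=0,\qquad\Omega(w^i)=2+\ln(m-1)\geqslant\ln m,\qquad\|\Phi(w^i)\|\leqslant4.$$
Let $s^*,k^*,\eta$ be as in Definition 5.1. Averaging the inequality there over the points $\Phi(w^i)\in\varphi(X)$ gives
$$4\eta\geqslant\alpha\big(2+\ln(m-1)\big)s^*(b_0)\geqslant\alpha\ln m\geqslant\alpha j(\ln2)/j_0.$$
Hence $R\geqslant c_0j\varepsilon$ with $c_0=\gamma\ln2/(16\Lambda j_0)$. ∎

Fix $0<r\leqslant r_0$ and $\sigma\geqslant\sigma_0$. Let $\mathcal R(\varepsilon)$ be the supremum of the residuals over all problems, with the given $Y,Z,B,C,D$, for which $(p,q,r,\sigma)$ are admissible and $\delta\leqslant\varepsilon$.

**Corollary 5.1.** *Let $Y,Z$ be nonzero normed spaces, let $C$ have a bounded base, and let $D$ be normal with nonempty interior.*

(i) *If $Y$ and $Z$ are B-convex, $\varepsilon>0$, and* (8) *holds with $\kappa\varepsilon$ in place of $\omega$, then*
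$$c_0\kappa\varepsilon\leqslant\mathcal R(\varepsilon)\leqslant160\,\frac\sigma r\,\kappa\varepsilon.$$

(ii) *If $Y$ or $Z$ is not B-convex, then $\mathcal R(\varepsilon)\geqslant c_0$ for every $\varepsilon>0$.*

*In particular, $\mathcal R(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if both spaces are B-convex.*

**Proof:** In (i) we have $\kappa\varepsilon\leqslant1$, and $s\mapsto s(6+|\log_2s|)$ increases on $(0,1]$. So the estimate of Theorem 3.1 holds for every problem in the supremum, which gives the upper bound. For the lower bound take $j=\kappa$ in Theorem 5.1. In (ii) we have $\kappa=\infty$. Apply Theorem 5.1 with an integer $j\geqslant1/\varepsilon$ and with $1/j$ in place of $\varepsilon$. ∎

**Remark 5.1.** Let $Y=\mathbb R$, $B=\{1\}$, $Z=\ell_\infty^n$ and $D=\mathbb R^n_+$, with $n\geqslant4$. We may take $\Lambda=\sigma_0=1$. For fixed $r,\sigma$ and $\varepsilon$ in the range of (i), Remark 2.2 shows that $\mathcal R(\varepsilon)$ has order $\varepsilon\log\log n$, with constants independent of $n$. In the same way, one constraint and $m\geqslant2$ objectives in $\ell_1^m$, ordered by $\mathbb R^m_+$, give the order $\varepsilon\log m$. For Hilbert spaces the upper bound does not depend on the dimensions. Case (ii) occurs for $Y=\ell_1$ and for $Z=C[0,1]$, with their usual cones.

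**Remark 5.2.** These results determine the order of the error in (10). We do not claim that the constant $20$ or the threshold (8) is best possible.
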